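# How Weak a Factor Can a Stable Estimator Count? A Sharp Bound for Growing Gaussian Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call an estimator of the number of factors stable if, almost surely, it errs only finitely often as the panel grows. We find how much detection power stability costs when the errors are i.i.d. Gaussian and $N$ and $T$ have the same order. Beside a fixed number of strong factors, consider one Gaussian factor whose strength exceeds the spectral threshold by the relative margin $(c\log n/n)^{1/3}$, where $n=NT/(\sqrt N+\sqrt T)^2$. No stable estimator can count this factor if $c<3/8$ when the panel grows along one path, or if $c<7/8$ when series and periods can be added in any order. A stable likelihood ratio estimator counts it for every larger $c$. For the group bridge estimator of Caner and Han with the best nonrandom tuning, the constants are $1/2$ and $1$.

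Key words: group bridge, stability, weak factors, lower bound

## 1 Introduction

Empirical panels are updated often, and the number of factors is re-estimated each time. Following Breiman (1996), Caner and Han (2014, CH hereafter) motivate their group bridge estimator by the wish that this number should not keep changing as data arrive. They also conjecture that the estimator can handle weaker factors. Their theorems give consistency in probability under strong factors, which settles neither point. The two goals compete, because an estimator that reacts to weak factors also reacts to chance patterns in the errors.

In this paper, we find the exact trade-off for panels with i.i.d. Gaussian errors and $N\asymp T$. With unit error and factor variances, a factor separates from the error spectrum when its squared loadings sum to more than $\sqrt{N/T}$ (Baik, Ben Arous, and Péché, 2005; Onatski, 2012). Suppose one Gaussian factor exceeds this value by the relative margin $(c\log n/n)^{1/3}$. The table gives the infimum of the values of $c$ at which it can be counted.

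| | One growth path | Any order of growth |
|---|---|---|
| Consistent estimators | 0 | 0 |
| Stable estimators | $3/8$ | $7/8$ |
| Stable group bridge, nonrandom tuning | $1/2$ | $1$ |

The middle row is the main contribution. Its lower bound covers every function of the data, including rules that consult their earlier estimates or seldom update. The last row shows that the group bridge attains the optimal rate but not the optimal constant.

The closest earlier results are the laws of the fractional logarithm for the largest eigenvalue of nested matrices. They are due to Paquette and Zeitouni (2017) for the Gaussian unitary ensemble, Bao et al. (2025) for Wigner matrices, and Yang (2026) for complex sample covariance matrices along a path. These laws describe one statistic under pure noise, and the last row uses a real, two-parameter version of them. They say nothing about other procedures, and the constant they suggest turns out not to be the statistical limit.

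The gain comes from the smaller eigenvalues. Onatski, Moreira, and Hallin (2013) show that these are informative below the spectral threshold. Near the threshold, Johnstone et al. (2021) obtain the null distribution of the likelihood ratio for Wigner matrices, and note that contiguity does not deliver its behavior under the alternative. We derive that behavior to the order needed here. Classical counterparts of our question, with a fixed number of parameters, appear in Farrell (1964) and Hannan and Quinn (1979).

Section 2 gives the model and the results, and Section 3 concludes. The proofs are in the appendix.

## 2 The Model

The data are the $T\times N$ upper left corners of one infinite array,
$$X=F^0\Lambda^{0\prime}+e,\tag{2.1}$$
with $r$ factors. An upper bound $p>r$ is fixed. Let $\mu_j(Y)$ be the $j$th largest eigenvalue of $Y'Y$, and let $\|\cdot\|$ be the Euclidean or operator norm. Define
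$$n=\frac{NT}{(\sqrt N+\sqrt T)^2},\qquad \epsilon_c=\Big(\frac{c\log n}{n}\Big)^{1/3},$$
$$y(s)=N+T+2\sqrt{NT}\cosh s,\qquad \beta(s)=\frac{\sqrt N\mathrm e^s}{\sqrt N\mathrm e^s+\sqrt T}.$$

Let $\hat F^p$ hold the first $p$ principal components, with $\hat F^{p\prime}\hat F^p=TI_p$. For $0<\alpha<1/2$, the CH estimator $\hat r$ is the number of nonzero columns $\Lambda^j$ in the minimizer, over all $N\times p$ matrices, of
$$\frac{\|X-\hat F^p\Lambda'\|_F^2}{NT}+g\sum_{j=1}^p\Big(\frac{\|\Lambda^j\|^2}{N}\Big)^\alpha,\qquad g=\frac{\gamma}{\min(N,T)}.$$
The problem separates by columns. Column $j$ is nonzero when $2\sqrt{\mu_j(X)/(NT)}$ exceeds $\min_{x>0}(x+gx^{2\alpha-1})$. Hence, apart from ties of probability zero,
$$\hat r=\#\{j\le p:\mu_j(X)>\Theta\},\qquad \Theta=NT\Big(\frac{1-\alpha}{1-2\alpha}\Big)^2[(1-2\alpha)g]^{1/(1-\alpha)}.\tag{2.2}$$

### 2.1 Assumptions

1. *The $e_{it}$ are i.i.d. $N(0,\sigma^2)$. We choose units so that $\sigma=1$.*
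2. *The factors and loadings are independent of the errors. If $r\ge1$, then $F^{0\prime}F^0/T$ and $\Lambda^{0\prime}\Lambda^0/N$ converge almost surely to positive definite limits.*
3. *Fix $a>1$. Estimates are reported at the sizes $(N,T)$ in a set $\mathcal S$ of one of two kinds. For $d=2$, $\mathcal S$ is the sector $\{1/a\le N/T\le a\}$. For $d=1$, it is an infinite path in this sector, each step of which adds one series or one period.*

An estimator is a family of measurable functions $\check r_{NT}$ of the $T\times N$ panels. It is **stable** if, almost surely under (2.1), $\check r_{NT}=r$ at all but finitely many sizes in $\mathcal S$.

We measure power against local alternatives. Let $f\sim N(0,I_T)$ and $\ell\sim N(0,I_N)$ be independent of each other and of (2.1). Let $Q^c_{NT}$ be the law of
$$F^0\Lambda^{0\prime}+\tau f\ell'+e,\qquad \tau^2=\mathrm e^{\epsilon}/\sqrt{NT},\tag{2.3}$$
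with $\epsilon=\epsilon_c$. The squared loadings of the extra factor sum to $\sqrt{N/T}\,[1+\epsilon_c+o_p(\epsilon_c)]$. An estimator **resolves level $c$** if $Q^c_{NT}(\check r_{NT}=r+1)\to1$ as $N+T\to\infty$ in $\mathcal S$.

### 2.2 Theoretical Results

Put
$$c^*=\frac d2-\frac18,\qquad \mathcal B_j=\{(N,T)\in\mathcal S:2^j\le N+T<2^{j+1}\}.$$

**Theorem 1:** *Under Assumptions 1–3, let $0<c<c^*$. There is a constant $M$ such that every estimator satisfies, as $j\to\infty$,*
$$\frac1{|\mathcal B_j|}\sum_{(N,T)\in\mathcal B_j}Q^c_{NT}(\check r_{NT}\ne r)\le M\,P\big(\check r_{NT}\ne r\text{ for some }(N,T)\in\mathcal B_j\big)^{1/2}+o(1).$$
*For a stable estimator the left side therefore tends to zero, so no stable estimator resolves level $c$.*

A stable estimator thus misses the extra factor at nearly all panel sizes. The bound holds even if $\sigma$ and the strong factors and loadings are known. It also applies to any estimator that is stable over a larger class of error distributions containing the Gaussian one.

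To attain the bound, define for a $T\times N$ matrix $Y$
$$L_s(Y)=(1-\beta(s))^{T/2}\int\exp\{\beta(s)\|Yv\|^2/2\}\,dv,$$
where $dv$ is the uniform distribution on the unit sphere of $\mathbb R^N$. This is the likelihood ratio, against pure noise, of rows drawn from $N(0,I+\sqrt{N/T}\,\mathrm e^svv')$ with $v$ uniform. It depends only on the $\mu_j(Y)$ and is nondecreasing in each.

Round $N$ and $T$ down to perfect cubes, and compute all of the following from that subpanel and its dimensions. Let $\hat e^k$ be the residual matrix after removing $k$ principal components, and let $V=\|\hat e^p\|_F^2/(NT)$. Set
$$\tilde r=\min\Big\{0\le k\le p:\ \log L_{\epsilon_{c^*}}(\hat e^k/\sqrt V)\le\tfrac d3\log n+(\log n)^{2/3}\Big\},$$
with $\tilde r=p$ if the set is empty. This estimator does not use $\sigma$.

**Theorem 2:** *Under Assumptions 1–3, $\tilde r$ is stable and resolves every level $c>c^*$.*

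The next theorem gives the corresponding limit for the group bridge.

**Theorem 3:** *Under Assumptions 1–3, let $\gamma=\gamma_{NT}$ be nonrandom.*

*(i) If $\Theta=y(\epsilon_{c_0})$ with $c_0>0$, then $\hat r$ is consistent under (2.1) and resolves every level $c>c_0$. It is stable if $c_0>d/2$.*

*(ii) If $\hat r$ resolves some level $0<c<d/2$, then almost surely under (2.1) it overestimates $r$ somewhere in $\mathcal B_j$ for every large $j$.*

CH's Assumption 6(ii) amounts to $\Theta/(N+T)\to\infty$, under which no level is resolved. Theorem 3 shows how far that condition can be relaxed in this model.

The constants have a simple origin. A block $\mathcal B_j$ offers about $n^{d/3}$ separate chances of a false alarm. At level $c$, the leading residual eigenvalue has a $p$-value of about $n^{-2c/3}$, whereas the likelihood ratio is about $n^{2c/3+1/12}$. Equating exponents gives $d/2$ and $d/2-1/8$.

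### 2.3 Computation

Take any $y>\mu_1(Y)$. Let $h_y$ be the density of $\sum_{i\le N}g_i^2/(y-\mu_i(Y))$, where the $g_i$ are i.i.d. $N(0,1)$. This sum is the squared norm of a $N(0,(y-Y'Y)^{-1})$ vector. Polar coordinates give, with $\beta=\beta(s)$,
$$L_s(Y)=\Gamma(N/2)\,\beta(1-\beta)^{T/2}\Big(\frac2{\beta y}\Big)^{N/2}\mathrm e^{\beta y/2}\det(I-Y'Y/y)^{-1/2}\,h_y(\beta).\tag{2.4}$$
So $\tilde r$ needs one eigenvalue decomposition and at most $p+1$ univariate Fourier inversions.

## 3 Conclusions

With i.i.d. Gaussian errors and $N\asymp T$, stability raises the detection threshold by the relative margin $[(d/2-1/8)\log n/n]^{1/3}$. The best stable group bridge with nonrandom tuning needs a margin that is larger by the factor $(4/3)^{1/3}$ for $d=1$ and $(8/7)^{1/3}$ for $d=2$. These are asymptotic statements. We do not treat the case $c=c^*$, several weak factors, or attainability under other error distributions.

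## Appendix

Section A proves four lemmas, and Section B proves the theorems.

We condition on $F^0$ and $\Lambda^0$. Limits are taken along arbitrary sequences with $N\asymp T\to\infty$, so they are uniform over $\mathcal B_j$. The letter $\kappa$ denotes positive constants. "W.o.p." means with probability $1-O(n^{-q})$ for every $q$. Under (2.1), such events hold almost surely at all large sizes.

### A Proofs of Lemmas

For $s>0$ define
$$\Psi(\beta,y)=\beta y+T\log(1-\beta)-N\log(\mathrm e\beta y/N),\qquad\Phi(y(s))=\Psi(\beta(-s),y(s)).$$
Direct calculation gives $\partial_\beta\Psi(\beta(w),y)=y-y(w)$, so $\beta(\pm s)$ are the critical points of $\Psi(\cdot,y(s))$. By the envelope theorem, $\Phi'(y)=\beta(-s)-N/y$, and for small $s$ the derivatives of $\Phi$ in $N$ and $T$ at fixed $y$ are bounded. Since $\beta'(w)\sim\sqrt{NT}/y(0)$ as $w\to0$,
$$\Psi(\beta(s'),y(s))-\Phi(y(s))=n\int_{-s}^{s'}(1+o(1))(s^2-w^2)\,dw\qquad(s,s'\to0).\tag{A.1}$$

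We use Householder bidiagonalization (Dumitriu and Edelman, 2002). Let $m_0=N$, $m_1=T$ and $m_{k+2}=m_k-1$, and let $\bar k$ be the first index with $m_k=0$. The singular values of $e$ are the positive eigenvalues of a $\bar k\times\bar k$ symmetric tridiagonal matrix $J$. Its diagonal is zero, and its off-diagonal entries $b_k\sim\chi_{m_k}$ are independent.

Here $b_1$ is the norm of the first column of $e$. Replacing that column by any vector independent of the other columns changes only the law of $b_1$, as in Bloemendal and Virág (2013).

The pivots of $I-J/\sqrt y$ are
$$R_{\bar k}=1,\qquad R_k=1-\frac{b_k^2}{yR_{k+1}}.$$
Thus $\det(I-e'e/y)=\prod_kR_k$ and $[(y-e'e)^{-1}]_{11}=1/(yR_1)$. The number of $\mu_j(e)$ above $y$ equals the number of negative pivots.

Part (iii) of the first lemma is a law of large numbers counterpart of the central limit theorem of Collins-Woodfin and Le (2025). We prove it because we need uniformity in $N/T$.

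**Lemma 1:** *Let $y=y(s)$ with $s\to0$ and $ns^3\to\infty$.*

*(i) For fixed $\eta>0$ and $q\ge2$, with probability $1-O((ns^3)^{1-q})$ all $R_k$ are positive and*
$$|yR_1-N-\sqrt{NT}\mathrm e^s|+|yR_2-T-\sqrt{NT}\mathrm e^s|\le\eta ns.$$

*(ii) $E\det(I-e'e/y)\asymp s^{-1/2}\mathrm e^{\Phi(y)}$.*

*(iii) If $ns^3\asymp\log n$, then $\log\det(I-e'e/y)=\Phi(y)-\frac16\log n+o_p(\log n)$.*

**Proof:** (i) Let $\delta_k=(s^2+k/n)^{1/2}$. Let $\pi_k$ be the larger root of $(\pi+m_{k-1})(\pi+m_k)=y\pi$. The discriminant is
$$D_k=[y-(\sqrt{m_{k-1}}+\sqrt{m_k})^2]\,[y-(\sqrt{m_{k-1}}-\sqrt{m_k})^2]\asymp n^2\delta_k^2.$$
We have $\pi_1=\sqrt{NT}\mathrm e^s$ and $\pi_k\asymp n$. Since $D_{k+1}-D_k=O(n)$, also $\pi_{k+1}-\pi_k=O(1/\delta_k)$.

Put $\rho_k=m_k/\pi_k$ and $\rho_{j,k}=\rho_j\cdots\rho_{k-1}$. The two roots have product $m_{k-1}m_k$ and difference $\sqrt{D_k}$. This gives the first relation below, and multiplying over pairs gives the second:
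$$1-\rho_{k-1}\rho_k\sim\sqrt{D_k}/\pi_k\asymp\delta_k,\qquad \rho_{j,k}\lesssim\mathrm e^{-\kappa(k-j)\delta_k}.\tag{A.2}$$

Let $U_k=yR_k/(\pi_k+m_{k-1})-1$, so that $U_{\bar k}=0$. It suffices to show, for small $\eta$ and with the stated probability, that
$$|U_k|\le\eta\delta_k\quad\text{for all }k.\tag{A.3}$$
Put $\zeta_k=b_k^2-m_k$ and $1+\tilde U=(1+U_{k+1})(\pi_{k+1}+m_k)/(\pi_k+m_k)$. The recursion reads
$$U_k=\frac{m_k\tilde U-\zeta_k}{\pi_k(1+\tilde U)}.$$
Run it downward from $\bar k$. Up to and including the first violation of (A.3),
$$U_k=\rho_kU_{k+1}+\xi_k+O(\eta^2\delta_k^2)+o(\delta_k^2),\qquad \xi_k=-\frac{\zeta_k}{\pi_k(1+\tilde U)}.$$
Set $\xi_k=0$ afterwards. The $\xi_k$ are martingale differences with $L^{2q}$ norms $O(n^{-1/2})$.

By (A.2), $\sum_{i\ge k}\rho_{k,i}\delta_i^2\lesssim\delta_k$. So the remainders contribute less than $\eta\delta_k/2$ to $U_k$. A violation then requires $|\Xi_k|>\eta\delta_k/2$, where $\Xi_k=\sum_{i\ge k}\rho_{k,i}\xi_i$. Burkholder's inequality bounds the $L^{2q}$ norm of $\Xi_k$ by $O((n\delta_k)^{-1/2})$.

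Split the indices into intervals, the one starting at $k_0$ having length $\lceil\kappa/\delta_{k_0}\rceil$ with $\kappa$ small. On it, $\delta_k\asymp\delta_{k_0}$, $\rho_{k_0,k}\gtrsim1$, and $\rho_{k_0,k}\Xi_k$ is a martingale as $k$ decreases. By Doob's inequality, a violation there has probability $O((n\delta_{k_0}^3)^{-q})$. The sum over intervals is $O(\sum_k\delta_k(n\delta_k^3)^{-q})=O((ns^3)^{1-q})$.

(ii) By the Cauchy–Binet formula and Cauchy's integral formula, the expectation is
$$\sum_j(-1)^jj!\binom Nj\binom Tjy^{-j}=\frac{N!}{2\pi y^N}\int_{-\pi}^{\pi}\mathrm e^{yw}(1-w)^Tw^{-N}d\theta,\qquad w=\beta(-s)\mathrm e^{\mathrm i\theta}.$$
At $\theta=0$, the logarithm of the integrand has first derivative zero and second derivative $-B$, where $B=N(1-\mathrm e^{-2s})$. Its third derivative is $O(n)=o(B^{3/2})$. Its real part is concave in $\cos\theta$, so it lies at least $B(1-\cos\theta)$ below its value at zero. Dominated convergence after rescaling by $\sqrt B$, together with Stirling's formula, gives the claim.

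(iii) Let a bar mean that every $b_k^2$ is replaced by $m_k$. The proof of (i) with $\zeta_k=0$ gives $\bar U_k=o(\delta_k)$ uniformly. Hence
$$\bar\rho_k:=\frac{m_k}{y\bar R_k\bar R_{k+1}}=\frac1{\bar R_k}-1=\rho_k(1+o(\delta_k))$$
also satisfies (A.2).

The products $P_k=\prod_{i\ge k}R_i$ obey $P_k=P_{k+1}-b_k^2P_{k+2}/y$, so $\bar P_k=EP_k$. For $Z_k=P_k/\bar P_k$ this becomes
$$Z_k-Z_{k+1}=\bar\rho_k(Z_{k+1}-Z_{k+2})-\bar\rho_kZ_{k+2}\zeta_k/m_k.$$
Define $A_1=0$, $A_{k+1}=\bar\rho_k(1+A_k)$ and $\mathcal M_k=Z_k+A_k(Z_k-Z_{k+1})$. Then $\mathcal M_{\bar k}=1$, $\mathcal M_1=Z_1$, and
$$\mathcal M_k=\mathcal M_{k+1}(1-\omega_kx_k),\qquad \omega_k=Z_{k+2}/\mathcal M_{k+1},\quad x_k=A_{k+1}\zeta_k/m_k.$$
By (A.2), $A_k\lesssim1/\delta_k$. On the event (A.3), $Z_k/Z_{k+1}=1+O(\eta\delta_k)$, so $\omega_k=1+O(\eta)$. Truncate $\omega_k$ to this range. It depends only on $b_{k+1},b_{k+2},\dots$.

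The $x_k$ are independent and centered, with $Ex_k^2\lesssim(ns^2+k)^{-1}$ and $\sum_kEx_k^4\lesssim1/(ns^2)\to0$. Indices outside $[n^{1/3+\eta},n^{1-\eta}]$ contribute $O(\eta\log n)$ to $\sum_kEx_k^2$.

Inside this range, $D_k\sim2k\,y(0)$ and $\pi_k^2\sim NT$, so $1-\bar\rho_{k-1}\bar\rho_k\sim\sqrt{2k/n}$. By (A.2), only lags of order $1/\delta_k=o(k)$ matter in $A_{k+1}=\bar\rho_k+\bar\rho_k\bar\rho_{k-1}+\cdots$. Summing the geometric series gives $A_{k+1}\sim(1+\rho_k)/\sqrt{2k/n}$. Since $(1+\rho_k)^2/m_k\sim1/n$, we get $Ex_k^2=2A_{k+1}^2/m_k\sim1/k$.

Therefore $\sum_kx_k^2=(\frac23+o_p(1))\log n$, $\max_k|x_k|=o_p(1)$ and $\sum_k\omega_kx_k=O_p(\sqrt{\log n})$. Expanding the logarithm and letting $\eta\downarrow0$ gives $\log Z_1=-(\frac13+o_p(1))\log n$. By (ii), $\log\bar P_1=\Phi(y)+(\frac16+o(1))\log n$. ■

Let $z(Y)=(\mu_1(Y)-y(0))/(\sqrt{NT}\,n^{-2/3})$. The lower bound in part (i) below is also in Baslingker et al. (2024). The alternating sum in its proof is the expected Euler characteristic of Kuriki and Takemura (2008).

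**Lemma 2:** *Let $x\to\infty$ with $x=O(\log n)$, and fix $q$ and a small $\delta>0$.*

*(i) $P(z(e)>x)=\exp\{-(\frac23+o(1))x^{3/2}\}+O(n^{-q})$.*

*(ii) The same upper bound holds for $z(e+G)$ if $G$ is nonrandom, has rank one, and satisfies $\|G\|^2\le\sqrt{NT}(1-n^{-1/3+\delta})$.*

**Proof:** (i) By transposition assume $N\le T$. Let $y$ be the eigenvalue level that corresponds to $x$. Let $\mathcal N$ count the eigenvalues above $y$, and let $\varpi=P(\mathcal N\ge1)$. Lemma 1(i) gives $\varpi\to0$.

Suppose $k$ is the largest index with $R_k<0$, so that $R_{k-1}>1$. By monotonicity, a second negative pivot forces one in the recursion restarted from $R_{k-1}=1$. Then the leading $(k-1)\times(k-1)$ block of $J$ has an eigenvalue above $\sqrt y$. This event is independent of $b_k,b_{k+1},\dots$ and has probability at most $\varpi$. Thus $P(\mathcal N\ge2)\le\varpi^2$, and $\varpi\sim P(\mathcal N\text{ is odd})$.

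The sign of $\prod_{i\ne j}(\mu_j-\mu_i)$ is $(-1)^{j-1}$. The Wishart eigenvalue density (see Edelman, 1988) therefore gives
$$P(\mathcal N\text{ is odd})=\frac{\sqrt\pi\,2^{(1-N-T)/2}}{\Gamma(N/2)\Gamma(T/2)}\int_y^\infty w^{(N+T-3)/2}\mathrm e^{-w/2}E\det(I-W/w)\,dw,$$
where $W$ is a Wishart matrix with dimensions $(N-1,T-1)$.

Use these reduced dimensions in the rest of the calculation, and put $w=y(s)$. The range $s>n^{-1/4}$ contributes $O(n^{-q})$, by the same identity and Lemma 1(i). Direct calculation gives
$$\Psi(\beta(s),w)+\Phi(w)=w-N\log(\mathrm ew/N)-T\log(\mathrm ew/T).$$
By Stirling's formula, Lemma 1(ii) and (A.1), the integrand on the remaining range, including the constant, is of order $(ns)^{-1/2}\exp\{-(\frac23+o(1))ns^3\}$. We have $dw\asymp ns\,ds$, and $ns^3\sim x^{3/2}$ at the lower endpoint. Integrating proves (i).

(ii) After a rotation, $G$ affects only the first column, and $b_1^2$ is noncentral $\chi^2_T$. W.o.p., $b_1^2/\sqrt y\le\sqrt T-\kappa n^{1/6+\delta}$.

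Let $\nu=\lceil n^{1/3}\rceil$ and extend $m_k=m_{k+2}+1$ to negative $k$. Replace $b_1$ by a chain of new independent entries $b'_k\sim\chi_{m_k}$, $1-2\nu\le k\le1$. The resulting matrix $J'$ is the pure noise model of size $(N+\nu,T+\nu)$. With $\varphi_k=(k+2\nu)/(2+2\nu)$, put
$$\mathcal Q=\sum_{k=1-2\nu}^{1}(2b_k'\varphi_k\varphi_{k+1}-\sqrt y\,\varphi_k^2).$$
Replacing $b_k'$ by $\sqrt T$ for odd $k$ and by $\sqrt N$ for even $k$ changes $\mathcal Q$ by $O_p(n^{1/6})$. Also $2\varphi_k\varphi_{k+1}=\varphi_k^2+\varphi_{k+1}^2-(2+2\nu)^{-2}$ and $\sqrt y=\sqrt N+\sqrt T+O(n^{-1/6}\log n)$. Hence $\mathcal Q\ge\sqrt T-n^{1/6+\delta/2}$ with probability at least $1/2$, independently of $J$.

Suppose $\psi'(J-\sqrt y)\psi>0$. The terms containing $\psi_1$ total at most $b_1^2\psi_2^2/\sqrt y$, which is at most $\mathcal Q\psi_2^2$ on the events above. Replacing $\psi_1$ by $(\psi_2\varphi_k)_{k\le1}$ shows that $J'$ has an eigenvalue above $\sqrt y$. The change of dimensions shifts $x$ by $O(1)$, so (i) applies. ■

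**Lemma 3:** *(i) Under (2.1), there is an i.i.d. $N(0,1)$ array whose $(T-r)\times(N-r)$ corners $\tilde e$ satisfy $\mu_{r+1}(X)\ge\mu_1(\tilde e)-O(1)$ w.o.p.*

*(ii) Let $X$ follow (2.3) with $n\epsilon^3\asymp\log n$. Then $\mu_{r+1}(X)=y(\epsilon)+o_p(n\epsilon^2)$. For fixed $u>1$ and $y=y(u\epsilon)$,*
$$\sum_{j>r}\log(1-\mu_j(X)/y)=\Phi(y)-\tfrac12\log n+o_p(\log n).$$

**Proof:** Use orthonormal bases whose first $r$ vectors span the columns of $F^0$ and $\Lambda^0$. The orthogonal complements are eventually nested, so their bases can be chosen nested. In both models,
$$X=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad\|A^{-1}\|\lesssim n^{-1},\quad\|B\|,\|C\|,\|D\|\lesssim\sqrt n\quad\text{w.o.p.}$$
Let $S=D-CA^{-1}B$, and let $\mathcal H(Y)$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $Y$ and $Y'$.

For $0<w\lesssim\sqrt n$, the matrix $\mathcal H(A)-w$ has $r$ positive eigenvalues, and its inverse is $\mathcal H(A)^{-1}+O(n^{-3/2})$. Its Schur complement in $\mathcal H(X)-w$ is thus $\mathcal H(S)-w+O(n^{-1/2})$. Counting positive eigenvalues shows that, uniformly in $j$,
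$$\mu_{r+j}(X)=\mu_j(S)+O(1).\tag{A.4}$$

(i) Take $\tilde e=D$. Its leading singular vectors $u_1,v_1$ are independent of $B$ and $C$, so $|u_1'CA^{-1}Bv_1|\le n^{-1/2}$ w.o.p. Now apply (A.4).

(ii) First let $r=0$. Rotating $\ell$ to the first coordinate gives
$$b_1^2=(1+\tau^2\|\ell\|^2)\chi_T^2=T+\sqrt{NT}\mathrm e^\epsilon+O_p(\sqrt n).$$
Take $y=y(s)$ with $s/\epsilon\to u>0$. By Lemma 1(i), $R_2,R_3,\dots$ are positive with probability tending to one, and
$$R_1=\frac{yR_2-b_1^2}{yR_2}=(u-1+o_p(1))\beta(0)\epsilon.$$
The sign of $R_1$ locates $\mu_1$. For $u>1$, this pivot replaces one of order one in Lemma 1(iii). That adds $-(\frac13+o_p(1))\log n$ to the log determinant.

For $r\ge1$, this argument applies to $D$. Given everything but the noise in $D$, the matrix $S$ is a Gaussian shift of $D$, and the shift has bounded Frobenius norm w.o.p. By contiguity, the conclusions hold for $S$. They pass to $X$ by (A.4), because bounded changes in $y$, $N$ and $T$ alter $s$ and $\epsilon$ by $o(\epsilon)$ and alter $\Phi$ by $O(1)$. ■

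**Lemma 4:** *Let $X$ follow (2.3) with $n\epsilon^3\asymp\log n$, and let $Y$ be its residual after removing $r$ principal components. Uniformly in $0\le s\le2\epsilon$,*
$$\log L_s(Y)=\frac{\log n}{12}+\frac n2\int_{-\epsilon}^s(\epsilon^2-w^2)\,dw+o_p(\log n).$$

**Proof:** Fix $1<u<2$ and $y=y(u\epsilon)$. By (2.4), Stirling's formula and Lemma 3(ii),
$$\log L_s(Y)=\tfrac12[\Psi(\beta(s),y)-\Phi(y)]-\tfrac14\log n+\log h_y(\beta(s))+o_p(\log n).\tag{A.5}$$

Let $a_i=1/(y-\mu_i(Y))$. The function $\log\det(y-Y'Y)$ is concave in $y$, with derivative $\sum_ia_i$. Apply Lemma 3(ii) at $u$ and $u\pm\eta$ and take difference quotients. Their errors are $o_p(\log n)/(n\epsilon^2)=o_p(\epsilon)$. Letting $\eta\downarrow0$ gives
$$\sum_ia_i=\beta(-u\epsilon)+o_p(\epsilon).$$
This sum is convex in $y$, so a second round of difference quotients gives $\Sigma:=\sum_ia_i^2\asymp1/(n\epsilon)$ with probability tending to one. Also $1/a_1=(u^2-1+o_p(1))\sqrt{NT}\epsilon^2$. In particular $a_1^2=o_p(\Sigma)$ and $\Sigma=o_p(\epsilon^2)$.

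When $4a_1^2\le\Sigma$, the characteristic function of $h_y$ has modulus
$$\prod_i(1+4a_i^2w^2)^{-1/4}\le(1+\Sigma w^2)^{-1}.$$
Fourier inversion gives $\sup h_y\le\Sigma^{-1/2}=n^{1/3+o_p(1)}$.

For a lower bound, condition on $Y$. The sum $\sum_{i\ge2}a_ig_i^2$ has mean $\beta(-u\epsilon)+o_p(\epsilon)$ and variance $o_p(\epsilon^2)$. With conditional probability at least $1/2$, it lies below every $\beta(s)$, $0\le s\le2\epsilon$, by at most $O(\epsilon)$. On that range the density of $a_1g_1^2$ is at least
$$\kappa(a_1\epsilon)^{-1/2}\exp\{-O(\epsilon/a_1)\}=n^{1/3-O(u-1)+o_p(1)}.$$
Insert both bounds and (A.1) into (A.5), and let $u\downarrow1$. ■

### B Proofs of Theorems

For sizes $k=(N_k,T_k)$ and $l=(N_l,T_l)$, let
$$\Delta_{kl}=|\log(N_k/N_l)|+|\log(T_k/T_l)|.$$
Fix a small $\delta>0$. Split $\mathcal B_j$ into *classes* by residues modulo $\lceil2^{j(2/3+\delta)}\rceil$, using $N+T$ if $d=1$ and the pair $(N,T)$ if $d=2$.

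Each class has $K\asymp n^{d(1/3-\delta)}$ points. At most $O(Kx^d)$ other points of the class lie within distance $x$ of a given one. Hence, within a class,
$$\min_{k\ne l}\Delta_{kl}\gtrsim n^{-1/3+\delta},\qquad K^{-2}\sum_{k\ne l}\Delta_{kl}^{-1/2}=O(1).\tag{B.1}$$

**Proof of Theorem 1:** We average likelihood ratios over panel sizes and bound a truncated second moment. For the second moment method at a single size, see Perry et al. (2018).

Choose $\delta$ with $2c/3+1/12<d(1/3-\delta)$ and fix a class. At size $k$, let $\mathcal E$ be the event that $\|f\|^2/T$ and $\|\ell\|^2/N$ are both within $n^{-1/3}$ of one. Let $Y_k$ be the panel minus $F^0\Lambda^{0\prime}$, and put
$$L_k^\circ=E_{f,\ell}\big[1_{\mathcal E}\exp\{\tau f'Y_k\ell-\tau^2\|f\|^2\|\ell\|^2/2\}\big].$$
Drop the restriction on $f$, and integrate over $f$ and the direction of $\ell$. This gives $L_k^\circ\le\sup_{|s-\epsilon_c|\le2n^{-1/3}}L_s(Y_k)$. By Lemma 4 with $r=0$, the supremum is $n^{2c/3+1/12+o_p(1)}$ under $Q_k^c$. Thus
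$$Q_k^c(L_k^\circ\le K)\to1.\tag{B.2}$$

For $k\ne l$, Gaussian integration under (2.1) gives
$$E[L_k^\circ L_l^\circ]=E\big[1_{\mathcal E}1_{\tilde{\mathcal E}}\exp\{\tau_k\tau_l\langle f,\tilde f\rangle\langle\ell,\tilde\ell\rangle\}\big].$$
Here tildes mark independent draws at size $l$, and inner products run over common coordinates.

Condition on the four norms and expand the exponential. Odd moments vanish. The even moments of a coordinate of a uniform unit vector in $\mathbb R^m$ are at most those of $N(0,1/m)$. The expectation is therefore at most $E\exp(\varrho g_1g_2)=(1-\varrho^2)^{-1/2}$, where
$$\varrho=(1+O(n^{-1/3}))\,\tau_k\tau_l\sqrt{\min(N_k,N_l)\min(T_k,T_l)}=\exp\{-\Delta_{kl}/4+O(\epsilon_c)\}.$$
By (B.1), $\varrho<1$ and $E[L_k^\circ L_l^\circ]\lesssim\Delta_{kl}^{-1/2}$.

Let $\mathcal Z=K^{-1}\sum_kL_k^\circ1\{L_k^\circ\le K\}$. The diagonal terms contribute at most one to $E\mathcal Z^2$, since $EL_k^\circ\le1$. So (B.1) gives $E\mathcal Z^2\le M^2$ for some constant $M$.

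Let $\mathcal A$ be the event that $\check r\ne r$ somewhere in $\mathcal B_j$. By (B.2), the fact that $P(\mathcal E)\to1$, and a change of measure,
$$\frac1K\sum_kQ_k^c(\check r_k\ne r)\le E[\mathcal Z1_{\mathcal A}]+o(1)\le M\,P(\mathcal A)^{1/2}+o(1).$$
Averaging over the classes proves the inequality. Stability implies $P(\mathcal A)\to0$. ■

**Proof of Theorem 2:** Work on the rounded subpanel, with $s=\epsilon_{c^*}$. Let $r'=r$ under (2.1) and $r'=r+1$ under (2.3). Weyl's inequalities give $\mu_j(\hat e^{r'})\le\mu_j(e)$ for all $j$, and
$$\|e\|_F^2-2p\,\mu_1(e)\le NT\,V\le\|e\|_F^2.$$
So $V=1+O((\log n)^{0.6}/n)$ w.o.p. Dividing by $\sqrt V$ therefore changes $\log L_s(Y)$ by $O((\log n)^{0.6})$ whenever $\mu_1(Y)=O(n)$.

We have $L_s(\hat e^{r'})\le L_s(e)$ and $EL_s(e)=1$. By Markov's inequality, $\tilde r>r'$ has probability at most
$$n^{-d/3}\exp\{-\tfrac12(\log n)^{2/3}\}+O(n^{-q}).$$
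The block $\mathcal B_j$ uses $O(2^{jd/3})$ subpanels, so these probabilities are summable.

For $k<r$, we have $\mu_1(\hat e^k)\gtrsim n^2$ w.o.p. A spherical cap of fixed angle around the leading eigenvector has measure at least $\mathrm e^{-O(n)}$. Hence $\log L_s(\hat e^k/\sqrt V)\gtrsim n^2$, and $\tilde r\ge r$ w.o.p. The Borel–Cantelli lemma gives stability.

Rounding discards $O(n^{2/3})$ rows and columns. Under $Q^c_{NT}$, the subpanel therefore follows (2.3) with $\epsilon\sim\epsilon_c$. For $c>c^*$, Lemma 4 gives
$$\log L_s(\hat e^r)\ge\Big(\frac1{12}+\frac{2c^*}3+o_p(1)\Big)\log n+ns(\epsilon^2-s^2).$$
Here $1/12+2c^*/3=d/3$, and the last term is positive and of order $\log n$. Thus $\tilde r=r+1$ with probability tending to one. ■

**Proof of Theorem 3:**

Part (i): In both models, $\mu_r(X)\gtrsim n^2$ w.o.p. if $r\ge1$, and $\mu_{r'+1}(X)\le\mu_1(e)$. Consistency and resolution follow from (2.2) and Lemmas 1(i) and 3(ii).

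For stability we adapt the increment argument of Bao et al. (2025). Let $s=n^{-1/3+\delta}$ and $y=y(s)$. Add a row to $e$, with coordinates $g_i$ in the eigenbasis of $e'e$. The new largest eigenvalue $\mu^+$ solves $\sum_ig_i^2/(\mu^+-\mu_i)=1$.

By Lemma 1(i) and rotation invariance, w.o.p. $\mu^+\le y(s/2)$ and $\sum_ig_i^2/(y-\mu_i)=\beta(0)+O(s)$. The first term of this sum is $o(s)$ w.o.p. Hence $g_1^2/(\mu^+-\mu_1)\le1-\beta(0)+O(s)$, that is,
$$\mu^+-\mu_1\ge g_1^2\,(1+\sqrt{N/T}-O(s)).$$
The same step raises $y(0)$ by $1+\sqrt{N/T}+O(1/n)$. Adding a column is symmetric, and successive values of $g_1^2$ are independent $\chi_1^2$ variables. Over $O(n^{2/3-2\delta})$ steps, $z(e)$ therefore falls by at most $o(1)$ w.o.p.

Round each size in $\mathcal B_j$ up to multiples of $\lceil2^{j(2/3-2\delta)}\rceil$. This leaves $O(n^{d(1/3+2\delta)})$ sizes. Take $d/2<c_1<c_0$. By Lemma 2(i), the probability that $z(e)>(c_1\log n)^{2/3}$ at one of them is at most $n^{d(1/3+2\delta)-2c_1/3+o(1)}$. For small $\delta$ this is summable in $j$. So almost surely $\mu_1(e)<\Theta$ at all large sizes.

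Part (ii): Choose $c<c_1<c_2<c_3<d/2$. By Lemma 3(ii), resolving level $c$ forces $\Theta\le y(\epsilon_{c_1})$ at all large sizes. Let $x_i=(c_i\log2^j)^{2/3}$, and let $z_k$ be the value of $z$ on the corner of size $k$ of a pure noise array.

By Lemma 3(i), it suffices to show that $P(\max_kz_k\le x_2)$ is summable in $j$. Here $k$ ranges over one class shifted by $(-r,-r)$, with $\delta$ chosen so that $d(1/3-\delta)>2c_3/3$.

Let $\mathcal A_k=\{z_k>x_3\}$. Lemma 2(i) gives $P(\mathcal A_k)=n^{-2c_3/3+o(1)}$. We claim that
$$P(\mathcal A_k\mid\mathcal A_l)\le n^{-2c_3/3+o(1)}\qquad(k\ne l).\tag{B.3}$$

The function $\phi=(z_k-x_3+1)_+$ dominates $1_{\mathcal A_k}$ and is convex in the array. Corner $l$ has Haar singular vectors that are independent of its singular values. The conditional mean of $\phi$ given these values is thus convex and even in each of them, and hence nondecreasing in each.

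Let $Q$ be the law of the array when the level-2 factor of (2.3) is added to corner $l$. Its likelihood ratio is a mixture of the $L_s$, so it is also nondecreasing in these singular values.

Given $\mathcal A_l$, the nonzero eigenvalues of corner $l$ have density proportional to $\prod_{i<i'}(\mu_i-\mu_{i'})_+$ times univariate factors. This density is log-supermodular. Under such a density, nondecreasing functions are nonnegatively correlated (the FKG inequality; Karlin and Rinott, 1980). Therefore
$$P(\mathcal A_k\mid\mathcal A_l)\le E[\phi\mid\mathcal A_l]\le E_Q[\phi\mid\mathcal A_l]\le E_Q\phi/Q(\mathcal A_l).$$

Lemma 3(ii) gives $Q(\mathcal A_l)\to1$. W.o.p., the part of the added factor inside corner $k$ has squared norm $\sqrt{N_kT_k}\exp\{-\Delta_{kl}/2+O(\epsilon_2)\}$. By (B.1), Lemma 2(ii) applies with $\delta/2$. As $E_Q\phi^2=n^{O(1)}$,
$$E_Q\phi\le(\log n)\,Q(z_k>x_3-1)+[E_Q\phi^2\,Q(z_k>\log n)]^{1/2}\le n^{-2c_3/3+o(1)}.$$
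This proves (B.3). The second moment inequality for $\sum_k1_{\mathcal A_k}$ then gives $P(\max_kz_k>x_3)\ge n^{-o(1)}$.

Finally, $\max_kz_k$ is a convex function of a Gaussian vector. By Ehrhard's (1983) inequality, the standard normal quantile $G(x)$ of $P(\max_kz_k\le x)$ is concave in $x$. We have shown that $G(x_3)\le o(\sqrt j)$. At $x=(3\log2^j)^{2/3}$, Lemma 2(i) and a union bound give $G(x)\ge\kappa\sqrt j$. Concavity yields $G(x_2)\le-\kappa\sqrt j$. Hence $P(\max_kz_k\le x_2)\le\mathrm e^{-\kappa j}$, which is summable. ■
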